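\documentclass[reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A sharp existence threshold for ABC heat equations]{A sharp Lipschitz threshold for the ABC fractional heat equation and nonexistence for a thermistor under feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large the Lipschitz constant of a bounded, possibly nonlocal, source may be before the heat equation with the ABC (Atangana--Baleanu--Caputo) time derivative loses all its weak solutions. Let $\kappa$ be the value of the kernel at zero, and let $a_1<a_2$ be the lowest eigenvalues of $\kappa-\triangle$ under a time-independent Robin condition. A weak solution, possibly discontinuous in time, exists whenever the $L^2$ Lipschitz constant is below $\sqrt{(a_1^2+a_2^2)/2}$. For every larger constant we construct a positive source, H\"older continuous in time and compatible with the initial datum, for which there is no weak solution on any time interval. For the nonlocal thermistor itself, starting from a steady state and in a range of voltages where every open-loop control has a unique state, we show that an arbitrarily small Lipschitz feedback in the heat transfer coefficient can also destroy existence.
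\end{abstract}

\maketitle

% ---------------------------------------------

\section{Introduction}
\label{sec:1}

Fractional derivatives with bounded kernels were proposed as a way of modelling memory without a singularity. A widely used one is the ABC derivative ${}^{ab}_{\ 0}D_t^\alpha$, $0<\alpha<1$, whose kernel is a Mittag--Leffler function \cite{AB}. Linear diffusion with this derivative, and its optimal control, are treated in \cite{DMA}. Sidi Ammi and Torres \cite{ST19}, continuing their work on the classical model \cite{ST12}, considered the nonlocal thermistor problem
\begin{equation}
\label{therm}
\begin{split}
{}^{ab}_{\ 0}D_t^\alpha u-\triangle u&=g_f(u):=\frac{\lambda f(u)}{\left(\int_\Omega f(u)\,dx\right)^2}
\quad\text{in }Q_T=\Omega\times(0,T),\\
\frac{\partial u}{\partial\nu}&=-\beta u\quad\text{on }S_T=\partial\Omega\times(0,T),\\
u(0)&=u_0\quad\text{in }\Omega .
\end{split}
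\end{equation}
Here $\Omega\subset\mathbb R^N$, $N\ge1$, is bounded, smooth and connected, $u$ is the temperature, and $g_f$ is the Joule heating, with $\lambda>0$ proportional to the square of the voltage \cite{Lacey}. The heat transfer coefficient $\beta$ is the control.

Existence of a state is asserted in \cite[Section~3]{ST19} for every Lipschitz function $f$ lying between two positive constants. The argument combines Galerkin approximation with compactness. It uses neither the size of the Lipschitz constant nor the particular form of $g_f$. It is therefore natural to ask how far existence extends to
\begin{equation}
\label{gen}
{}^{ab}_{\ 0}D_t^\alpha u-\triangle u=g(t,u),\qquad
\frac{\partial u}{\partial\nu}=-\beta u,\qquad u(0)=u_0,
\end{equation}
where $g(t,\cdot)$ is a bounded $L$-Lipschitz map of $L^2(\Omega)$ into itself. One may also ask whether it extends to \eqref{therm} when $\beta$ is given by a feedback law. For the ordinary time derivative, neither extension requires any restriction.

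Two facts are already known. First, small Lipschitz constants can be handled by the contraction principle; see, e.g., \cite{JAH} for ordinary equations. Let $\kappa$ be the value of the kernel at zero and $a_1<a_2\le\cdots$ the Robin eigenvalues of $\kappa-\triangle$. Contraction then covers $L<a_1$, and uniqueness may fail from $L=a_1$ on. Second, the ABC derivative of an absolutely continuous function vanishes at $t=0$. Regular solutions therefore require the compatibility condition $-\triangle u_0=g(0,u_0)$ \cite{AlRefai,DGGS}. This obstruction disappears when the data are compatible or when solutions are allowed to jump. We know of no earlier nonexistence example with a bounded Lipschitz source that survives both of these concessions.

We show that the threshold for existence is
\[
L_*=\sqrt{\frac{a_1^2+a_2^2}{2}},
\]
which lies strictly between $a_1$ and $a_2$. If $\beta$ is continuous in time and $L<L_*$ at every time, then \eqref{gen} has a weak solution (Theorem~\ref{thm:ex}). If $\beta$ is independent of time and $L>L_*$, there are compatible data with no weak solution, not even one that is only integrable in time (Theorem~\ref{thm:non}). The source in this example is not of the form $g_f$. It shows that an argument using only boundedness and Lipschitz continuity of the source, such as that of \cite{ST19}, cannot go beyond $L_*$. For the source $g_f$ itself, with Lipschitz constant in the contraction range and a steady initial state, we obtain nonexistence under a small feedback acting on two parts of the boundary (Theorem~\ref{thm:fb}). On the way we find that systems in $\mathbb R^n$ with bounded $L$-Lipschitz right-hand side are always solvable if and only if $n=1$ or $L\le\kappa$ (Theorem~\ref{thm:ode}).

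Since the kernel is bounded, \eqref{gen} is a relative of the implicit equation $x'=\varphi(t,x,x')$. For that equation, existence is known when the fixed point sets of $\varphi(t,x,\cdot)$ are zero-dimensional \cite{BG}, and under assumptions of monotone type \cite{Feckan}. In our examples the corresponding sets are nonconvex curves. Two further ideas are borrowed. Cone conditions, and counterexamples that couple two consecutive modes by a rotation, are familiar from the theory of inertial manifolds \cite{Mik}. The use of oscillation in time to confine a system near a point, where a static feedback cannot do so, comes from nonlinear stabilization \cite{Coron}.

The paper is arranged as follows. Section~\ref{sec:2} contains the definitions and the tools. Existence below $L_*$ is proved in Section~\ref{sec:3}, and nonexistence above $L_*$ in Section~\ref{sec:4}. Section~\ref{sec:5} deals with feedback controls.

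% ---------------------------------------------

\section{Preliminary results}
\label{sec:2}

Fix $\alpha\in(0,1)$, $T>0$ and $0<m<M$. The admissible controls are
\[
U_M=\{\beta\in L^\infty(S_T):\ m\le\beta\le M\}.
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, $s^\pm=\max\{\pm s,0\}$, and $(h*v)(t)=\int_0^th(t-s)v(s)\,ds$. The letter $C$ denotes constants that may vary from line to line. We fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

The ABC derivative of an absolutely continuous function $u$ is $k*u'$, where
\[
k(t)=\frac{B(\alpha)}{1-\alpha}\,E_{\alpha,\alpha'}\Big(-\frac{\alpha}{1-\alpha}\,t^\alpha\Big),
\qquad E_{\alpha,\alpha'}(z)=\sum_{j\ge0}\frac{z^j}{\Gamma(j\alpha+\alpha')},
\]
and $B(\alpha)>0$ is a normalization. One takes $\alpha'=1$ in \cite{AB} and $\alpha'=\alpha$ in \cite{ST19}. Everything below holds for both choices. Put
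\[
\kappa=k(0),\qquad h=-k'.
\]
The function $x\mapsto E_{\alpha,\alpha'}(-x)$ is completely monotone \cite{Schneider}, and hence so are $k$ and $h$. In particular, $h$ is positive and decreasing. The power series then gives
\begin{equation}
\label{h}
C^{-1}t^{\alpha-1}\le h(t)\le Ct^{\alpha-1},\qquad (h*h)(t)\le Ct^\alpha h(t)\qquad(0<t\le T).
\end{equation}
If $u(0)=u_0$, integration by parts shows that $k*u'$ equals
\begin{equation}
\label{D}
Du:=\kappa(u-u_0)-h*(u-u_0)=\kappa u-ku_0-h*u .
\end{equation}
This expression makes sense for every integrable $u$. For $\alpha'=1$, the equation $Du=\varphi$ is equivalent to the usual integral formulation, in which $u-u_0$ is the Atangana--Baleanu integral of $\varphi$.

For $b\in L^\infty(\partial\Omega)$ with $m\le b\le M$, let $A_b=\kappa-\triangle$ be the self-adjoint operator associated with the form
\[
\mathcal E_b(u,\phi)=\kappa(u,\phi)+\int_\Omega\nabla u\cdot\nabla\phi\,dx+\int_{\partial\Omega}bu\phi\,ds,
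\qquad u,\phi\in H^1(\Omega).
\]
Its eigenvalues $\kappa<a_1(b)<a_2(b)\le a_3(b)\le\cdots$ are nondecreasing in $b$, and its eigenfunctions are bounded. We set
\[
L_*(b)=\sqrt{\big(a_1(b)^2+a_2(b)^2\big)/2}.
\]
The following hypotheses will be used:
\begin{itemize}
\item[(H1)] $f:\mathbb R\to\mathbb R$ is Lipschitz continuous, with constant $L_f$;
\item[(H2)] $0<c_1\le f\le c_2$;
\item[(G$_L$)] $g:[0,T]\times L^2(\Omega)\to L^2(\Omega)$ has bounded range, is measurable in $t$, and satisfies $\|g(t,u)-g(t,v)\|\le L\|u-v\|$.
\end{itemize}

\begin{definition}
\label{def}
A weak solution of \eqref{gen} on $(0,\tau)$, $0<\tau\le T$, is a function $u\in L^1(0,\tau;H^1(\Omega))$ such that, for almost every $t$,
\begin{equation}
\label{weak}
\mathcal E_{\beta(t)}(u(t),\phi)=\big(g(t,u(t))+k(t)u_0+(h*u)(t),\phi\big)
\quad\text{for all }\phi\in H^1(\Omega).
\end{equation}
\end{definition}

This is the weak formulation of \cite{ST19}, with the derivative written as in \eqref{D}. No continuity in time is required, and $u_0$ enters only through \eqref{D}. Taking $\phi=u(t)$ gives $\|u\|_{H^1}\le C(1+h*\|u\|)$. By Gronwall's inequality for weakly singular kernels, every weak solution belongs to $L^\infty(0,\tau;H^1(\Omega))$. The bound depends on $g$ only through $\sup\|g\|$ and is uniform in $\beta\in U_M$.

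\begin{proposition}
\label{prop:contr}
If {\rm(G$_L$)} holds with $L<a_1(m)$, then \eqref{gen} has a unique weak solution on $(0,T)$ for all $\beta\in U_M$ and $u_0\in L^2(\Omega)$. Under {\rm(H1)--(H2)}, the map $g_f$ has bounded range, and its Lipschitz constant $\ell$ on $L^2(\Omega)$ satisfies
\begin{equation}
\label{ell}
\ell\le\frac{\lambda L_f}{c_1^2|\Omega|^2}\sqrt{\frac{c_2}{c_1}} .
\end{equation}
\end{proposition}

\begin{proof}
The map $u\mapsto A_{\beta(\cdot)}^{-1}(g(\cdot,u)+ku_0+h*u)$ is a contraction for the norm $\operatorname{ess\,sup}e^{-\omega t}\|u(t)\|$ once $L+\int_0^Te^{-\omega t}h(t)\,dt<a_1(m)$.

On the convex set $\{c_1\le p\le c_2\}$, the derivative of $p\mapsto\lambda p/(\int p)^2$ in the direction $\xi$ is $\lambda(\int p)^{-2}\tilde\xi$, where $\tilde\xi=\xi-2p\int\xi/\int p$. Expanding the square gives $\int\tilde\xi^2/p=\int\xi^2/p$. Hence $\|\tilde\xi\|\le\sqrt{c_2/c_1}\,\|\xi\|$, and \eqref{ell} follows.
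\end{proof}

The next lemma is a maximum principle. It rests on a known convexity inequality for Volterra operators (cf.\ \cite{Grip}), which we prove in the form needed here.

\begin{lemma}
\label{lem:max}
Let $p\in L^\infty(0,\tau;\mathbb R^n)$ and $z=h*p$.
\begin{itemize}
\item[(i)] If $z=0$, then $p=0$ almost everywhere.
\item[(ii)] Let $\mathcal C\ni0$ be closed and convex, with nearest point projection $\pi_{\mathcal C}$. If $p\cdot(z-\pi_{\mathcal C}z)\le0$ almost everywhere, then $z(t)\in\mathcal C$ for all $t\in[0,\tau]$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\varepsilon>0$, let $\varrho$ solve $\varepsilon\varrho+h*\varrho=h$. The resolvent of a locally integrable completely monotone kernel is nonnegative and has integral at most $1$ \cite[Chapter~5, Theorem~3.1]{GLS}. This applies to $\varrho$, which is the resolvent of $h/\varepsilon$. The Laplace transform of $\varrho$ at $1$ equals $\hat h(1)/(\varepsilon+\hat h(1))$ and tends to $1$. Thus $\varrho$ is an approximate identity as $\varepsilon\to0$. Since $z-\varrho*z=\varepsilon\varrho*p$, (i) follows.

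Let $\Phi=\frac12\operatorname{dist}(\cdot,\mathcal C)^2$. It is convex and $C^1$, with $\Phi(0)=0$ and $\nabla\Phi(z)=z-\pi_{\mathcal C}z$. Jensen's inequality and convexity give
\[
\Phi(z)-\varrho*\Phi(z)\le\Phi(z)-\Phi(\varrho*z)\le\varepsilon\,\nabla\Phi(z)\cdot(\varrho*p).
\]
Convolving with $h$ and dividing by $\varepsilon$, we get
$\varrho*\Phi(z)\le h*\big(\nabla\Phi(z)\cdot(\varrho*p)\big)$.
Letting $\varepsilon\to0$ in $L^1$ yields $\Phi(z)\le h*(\nabla\Phi(z)\cdot p)\le0$. As $z$ is continuous, (ii) follows.
\end{proof}

Both counterexamples use a signal whose frequency depends on a size $r$. Let $j_0$ be the first positive zero of the Bessel function $J_0$. The three periodic functions
\[
P_\pm(s)=(\sin s)^\pm-\frac1\pi,\qquad P_0(s)=\exp(ij_0\sin s)
\]
have mean zero. Put $r_n=4^{-n}$ for $n\in\mathbb Z$.

\begin{lemma}
\label{lem:sig}
There are numbers $\omega_n>0$ and a smooth function $\Sigma:[0,T]\times(0,\infty)\to[-1,1]$ with the following properties:
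\begin{itemize}
\item[(i)] $\Sigma(t,r)=\sin(\omega_nt)$ for $r_n\le r\le2r_n$;
\item[(ii)] $|\partial_r^j\Sigma|\le C_jr^{-j}$ for all $j$, and $|\Sigma(t,r)-\Sigma(t',r)|\le C\min\{1,r^{-1/\alpha}|t-t'|\}$;
\item[(iii)] if $d(t)=\vartheta(t)P(\omega_nt)$, with $P\in\{P_+,P_-,P_0\}$ and $\vartheta:[0,T]\to[0,1]$ nondecreasing, then $|h*d|\le r_n/4$ on $[0,T]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega_n=\omega r_n^{-1/\alpha}$ and
\[
\Sigma(t,r)=\sum_{n\in\mathbb Z}\Big[\chi\Big(\frac r{2r_n}\Big)-\chi\Big(\frac{2r}{r_n}\Big)\Big]\sin(\omega_nt).
\]
The brackets form a partition of unity. The $n$th one equals $1$ on $[r_n,2r_n]$ and vanishes outside $[r_n/2,4r_n]$. This gives (i) and (ii).

By the second mean value theorem, the integral of $d$ over any interval has modulus at most $C/\omega_n$. In $\int_0^th(s)d(t-s)\,ds$, the part with $s\le1/\omega_n$ is bounded by $C\omega_n^{-\alpha}$, by \eqref{h}. The remaining part, if present, is bounded by $Ch(1/\omega_n)/\omega_n\le C\omega_n^{-\alpha}$, again by the second mean value theorem. So $|h*d|\le C\omega^{-\alpha}r_n$, and (iii) holds for $\omega$ large.
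\end{proof}

% ---------------------------------------------

\section{Existence below the threshold}
\label{sec:3}

No comparison principle is available for a general source satisfying (G$_L$). We reduce \eqref{gen} to an equation for one scalar function of time, chosen so that the reduced equation preserves order on short intervals.

\begin{theorem}
\label{thm:ex}
Let $\beta\in U_M\cap C([0,T];L^\infty(\partial\Omega))$, and assume {\rm(G$_L$)} with $L<L_*(\beta(t))$ for all $t\in[0,T]$. Then \eqref{gen} has a weak solution on $(0,T)$ for every $u_0\in L^2(\Omega)$.
\end{theorem}

\begin{proof}
Write $A=A_{\beta(t)}$ and $a_j=a_j(\beta(t))$. Let $e=e(t)$ be the positive normalized first eigenfunction, and let $\Pi=\Pi(t)$ be the orthogonal projection onto $e^\perp$. Since $A^{-1}$ is norm continuous in $t$ and $a_1$ is simple, $a_1$, $a_2$ and $e$ are continuous. Let $l=l(t)$ be the midpoint of $\max\{L,a_1\}$ and $L_*(\beta(t))$, and set
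\[
d_1=l^2-a_1^2,\qquad d_2=a_2^2-l^2,\qquad \mu=\frac{d_1}{a_1},\qquad \tilde a=a_1+\mu=\frac{l^2}{a_1}.
\]
Then $0<d_1<d_2$, $\tilde a>l$, and
\begin{equation}
\label{rho}
\tilde a^2-l^2=\frac{l^2\mu^2}{d_1},\qquad \rho:=\max_{[0,T]}\sqrt{d_1/d_2}<1 .
\end{equation}

\emph{Step 1: an elliptic problem.} For $\sigma\in\mathbb R$ and $w\in L^2(\Omega)$, let $V=V(t,\sigma,w)$ solve
\begin{equation}
\label{V}
AV+\mu(V,e)e-g(t,V)=\mu\sigma e+\Pi w .
\end{equation}
The linear part is bounded below by $\min\{\tilde a,a_2\}>l$. By the contraction principle, $V$ exists and is unique. It is measurable in $t$ and Lipschitz in $(\sigma,w)$, uniformly in $t$.

Write $V(t,\sigma+s,w+z)-V(t,\sigma,w)=\xi e+\zeta$ with $\zeta\perp e$. By (G$_L$),
\begin{equation}
\label{quad}
(\tilde a\xi-\mu s)^2+\|A\zeta-\Pi z\|^2\le l^2\big(\xi^2+\|\zeta\|^2\big).
\end{equation}
We shall use the elementary inequality
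\begin{equation}
\label{elem}
l^2x^2-(ax-c)^2\le\frac{l^2c^2}{a^2-l^2}\qquad(a>l,\ x,c\in\mathbb R).
\end{equation}
If $z=0$, then \eqref{rho}, \eqref{quad} and \eqref{elem} give
$d_2\|\zeta\|^2\le l^2\xi^2-(\tilde a\xi-\mu s)^2\le d_1s^2$.
When $s\ge0$, the middle expression is negative for $\xi<0$. Hence
\begin{equation}
\label{cone1}
z=0,\ s\ge0\quad\Longrightarrow\quad \xi\ge0,\quad\|\zeta\|\le\rho s .
\end{equation}
If $s=0$, we apply \eqref{elem} to each eigencomponent of $\zeta$ and obtain
$(\tilde a^2-l^2)\xi^2\le l^2\|\Pi z\|^2/d_2$. Hence
\begin{equation}
\label{cone2}
s=0\quad\Longrightarrow\quad\mu|\xi|\le\rho\|\Pi z\| .
\end{equation}

\emph{Step 2: the scalar equation.} Suppose that a weak solution is known on $(0,t_0)$, where $t_0\ge0$. We extend it to $I=(t_0,\min\{t_0+\tau,T\})$, with $\tau>0$ independent of $t_0$ and of the known solution. This will prove the theorem.

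Let $W(t)=k(t)u_0+\int_0^{t_0}h(t-s)u(s)\,ds$, which is bounded on $I$. In the rest of the proof, convolutions start at $t_0$. Given $\sigma\in L^\infty(I)$, let $w$ solve
\[
w=W+h*X,\qquad X=\big(\sigma-\mu^{-1}(w,e)\big)e+\Pi V(t,\sigma,w).
\]
The function $X$ is Lipschitz in $w$, with a constant $K$ independent of $t$ and $\sigma$. So this Volterra equation has a unique bounded solution. Define
\[
\mathcal T\sigma=\big(V(t,\sigma,w),e\big)+\mu^{-1}(w,e).
\]
If $\mathcal T\sigma=\sigma$, then $u:=V(t,\sigma,w)$ equals $X$, and \eqref{V} becomes $Au-g(t,u)=w=W+h*u$. This is \eqref{weak} on $I$.

\emph{Step 3: $\mathcal T$ preserves order.} Fix $\varepsilon>0$ with $(3+8K)\varepsilon\le1-\rho^2$. Choose $\tau$ so small that $h*h\le\varepsilon h$ on $(0,\tau)$, which is possible by \eqref{h}, and that $\|e(t)-e(t')\|\le\varepsilon$ for $|t-t'|\le\tau$.

Let $s=\sigma'-\sigma\ge0$, and let $z=w'-w$ be the difference of the corresponding solutions. By \eqref{cone1},
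\[
z=h*(se+\zeta+R),\qquad \zeta\perp e,\quad\|\zeta\|\le\rho s,\quad\|R\|\le K\|z\| .
\]
Thus $\|z\|\le2h*s+Kh*\|z\|$. Iteration gives $\|z\|\le2\sum_{j\ge0}(K\varepsilon)^j\,h*s\le4h*s$, and so $\|h*R\|\le4K\varepsilon\,h*s$. Taking components with respect to $e(t)$, we find
\[
(z,e)\ge(1-2\varepsilon-4K\varepsilon)\,h*s,\qquad
\|\Pi z\|\le(\rho+\varepsilon+4K\varepsilon)\,h*s .
\]
We now change first $\sigma$ and then $w$ in $V$. By \eqref{cone1} and \eqref{cone2},
\[
\mu(\mathcal T\sigma'-\mathcal T\sigma)\ge(z,e)-\rho\|\Pi z\|\ge\big(1-\rho^2-(3+8K)\varepsilon\big)\,h*s\ge0 .
\]

\emph{Step 4: a fixed point.} By \eqref{V}, $|(V,e)|\le(\mu|\sigma|+\sup\|g\|)/\tilde a$, and $\max\mu/\tilde a<1$. Moreover, $\|X\|\le C(1+|\sigma|+\|w\|)$, so for small $\tau$
\[
\sup_I\|w\|\le2\sup_I\|W\|+C\tau^\alpha(1+\|\sigma\|_\infty).
\]
After decreasing $\tau$ independently of $W$, we have $\|\mathcal T\sigma\|_\infty\le q\|\sigma\|_\infty+C_W$ with $q<1$. Hence $\mathcal T$ maps a large closed ball of $L^\infty(I)$ into itself. This ball is a complete lattice for the almost everywhere order. An order-preserving self-map of a complete lattice has a fixed point \cite{Tarski}, which ends the proof.
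\end{proof}

\begin{corollary}
Assume {\rm(H1)--(H2)} and $\lambda L_f\sqrt{c_2/c_1}<c_1^2|\Omega|^2L_*(m)$. Then \eqref{therm} has a weak solution on $(0,T)$ for all $u_0\in L^2(\Omega)$ and $\beta\in U_M\cap C([0,T];L^\infty(\partial\Omega))$.
\end{corollary}

\begin{proof}
By \eqref{ell}, $\ell<L_*(m)\le L_*(\beta(t))$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:ex} goes beyond the range of uniqueness. Take $\beta$ independent of time, $L\ge a_1$, $u_0=0$ and $g(u)=L\max\{-1,\min\{(u,e),1\}\}\,e$. Both $u=0$ and $u=ye$, where $a_1y=L+h*y$, are weak solutions.
\end{remark}

% ---------------------------------------------

\section{Nonexistence above the threshold}
\label{sec:4}

A linear perturbation of norm $L_*$ can turn the two lowest modes of $A_b$ into a nilpotent Jordan block; compare the distance to matrices with a multiple eigenvalue in \cite{Mal}. Our example is a small nonlinear modification of this block.

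\begin{theorem}
\label{thm:non}
Let $\beta=b\in U_M$ be independent of time, and let $L>L_*(b)$. Let $u_0$ solve $-\triangle u_0=1$, $\partial u_0/\partial\nu=-bu_0$. There is a source $g$ satisfying {\rm(G$_L$)} and
\[
\tfrac12\le g(t,u)(x)\le\tfrac32,\qquad
\|g(t,u)-g(t',u)\|\le C|t-t'|^\alpha,\qquad
g(0,u_0)=-\triangle u_0,
\]
such that \eqref{gen} has no weak solution on $(0,\tau)$ for any $\tau\in(0,T]$.
\end{theorem}

\begin{proof}
Let $e_1,e_2,e_3$ be orthonormal eigenfunctions for $a_1,a_2,a_3$. We look for $g(t,u)=1+G(t,u-u_0)$, with $G$ bounded and taking values in their span. For $v=u-u_0$, equation \eqref{weak} reads
\begin{equation}
\label{veq}
A_bv-G(t,v)=h*v .
\end{equation}
Replacing $G$ by $cG(t,v/c)$, $c>0$, changes neither the Lipschitz constant nor the solvability of \eqref{veq}. As the eigenfunctions are bounded, the pointwise bounds on $g$ follow at the end by taking $c$ small.

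We use the coordinates $y_1,y_2,y_3$ of $v$ with respect to $(e_1+e_2)/\sqrt2$, $(e_2-e_1)/\sqrt2$, $e_3$, and write $y=(y_1,y_2)$. The map $G$ will depend only on $t$ and these coordinates. Put $\bar a=(a_1+a_2)/2$ and $\delta=(a_2-a_1)/2$. Then $(\bar a,\delta)=L_*(\cos\varphi_0,\sin\varphi_0)$ for some $\varphi_0\in(0,\pi/4)$. Let $\mathsf A$ be the matrix of $A_b$ in the $y$-plane and $\mathsf R_\varphi$ the rotation by $\varphi$. We have
\[
\mathsf A=\begin{pmatrix}\bar a&\delta\\ \delta&\bar a\end{pmatrix},\qquad
\mathsf A-L_*\mathsf R_{\varphi_0}=\begin{pmatrix}0&2\delta\\0&0\end{pmatrix}.
\]

\emph{Step 1: a bounded version of $L_*\mathsf R_{\varphi_0}$.} Fix $\varepsilon>0$ with $L_*(1+\varepsilon)+\varepsilon<L$. Let
\[
\varphi(s)=\min\big\{\pi/2,\ \varphi_0+\varepsilon(\log(s/3))^+\big\},
\]
and let $R$ be the least $s$ with $\varphi(s)=\pi/2$. Let $\psi$ be the odd function equal to $\min\{(s-1)^+,1\}$ for $s\ge0$. With $\rho(y)=L_*\min\{1,R/|y|\}$, define
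\[
G_0(y)=\rho(y)\,\mathsf R_{\varphi(|y|)}\,y+\big(0,\varepsilon\psi(y_1)\big),\qquad
F_0(y)=\mathsf Ay-G_0(y).
\]
The first term of $G_0$ is $L_*$ times the composition of the projection onto $\{|y|\le R\}$ with the $(1+\varepsilon)$-Lipschitz map $y\mapsto\mathsf R_{\varphi(|y|)}y$. So $G_0$ is bounded, and its Lipschitz constant is less than $L$. Furthermore,
\begin{equation}
\label{F0}
F_0(y)=\big(2\delta y_2,\,-\varepsilon\psi(y_1)\big)\quad\text{for }|y|\le3,
\end{equation}
which does not vanish on $|y|=3$. For $|y|>3$ we write
\[
F_0(y)=\begin{pmatrix}\bar a-\rho\cos\varphi&\delta+\rho\sin\varphi\\
\delta-\rho\sin\varphi-\varepsilon\psi(y_1)/y_1&\bar a-\rho\cos\varphi\end{pmatrix}y,
\]
where $\psi(y_1)/y_1\ge0$ is taken to be $0$ at $y_1=0$. The determinant is at least
\[
(\bar a-\rho\cos\varphi)^2+\rho^2\sin^2\varphi-\delta^2 .
\]
For $3<|y|\le R$ this is positive because $L_*\sin\varphi>\delta$. For $|y|\ge R$ it is positive because $\cos\varphi=0$ and $\bar a>\delta$. Since $|F_0(y)|\to\infty$ as $|y|\to\infty$, there is $c_0>0$ with
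\begin{equation}
\label{c0}
|F_0(y)|\ge c_0\quad\text{for }|y|\ge3 .
\end{equation}

\emph{Step 2: the source.} Let $\eta\in(0,1)$ and $\Lambda>0$, to be chosen in this order. Put $\vartheta(t)=\min\{\Lambda t^\alpha,1/8\}$, and let $\hat y_1$ be the projection of $y_1$ onto $[-3,3]$. Define successively
\begin{gather*}
G_3=\eta\big(|\hat y_1|-2\vartheta(t)\big),\qquad
Z_\pm=\frac{a_3}{2\eta}(a_3y_3-G_3)\pm\delta y_2,\qquad
r=\max\{|Z_+|,|Z_-|\},\\
\theta=\Sigma(t,r)^+\min\Big\{1,\frac{2(Z_+)^-}{r}\Big\}-\Sigma(t,r)^-\min\Big\{1,\frac{2(Z_-)^-}{r}\Big\},\\
\Psi=\min\{r,1\}\,(\hat y_1-\theta),\qquad
G=\big(G_0(y)+(0,\eta^2\Psi),\ G_3\big),
\end{gather*}
with $\theta=0$ when $r=0$. Then $|\theta|\le1$, $|\Psi|\le4$ and $G(0,0)=0$. Also, $G$ is bounded independently of $\Lambda$.

By Lemma~\ref{lem:sig}(ii), $\theta$ is locally Lipschitz in $Z=(Z_+,Z_-)\ne0$, with gradient at most $C/r$. Hence $\Psi$, as a function of $(t,y_1,Z)$, is globally Lipschitz in $(y_1,Z)$. It is $\alpha$-H\"older in $t$, because $r\min\{1,r^{-1/\alpha}|t-t'|\}\le|t-t'|^\alpha$. In turn, $Z$ is $\alpha$-H\"older in $t$ and $(C/\eta)$-Lipschitz in $v$. So $G$ is uniformly $\alpha$-H\"older in $t$, and $G-(G_0,0)$ is $C\eta$-Lipschitz in $v$, with $C$ independent of $\eta$ and $\Lambda$. We fix $\eta$ so small that $G$ is $L$-Lipschitz and $4\eta^2\le c_0/2$.

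\emph{Step 3: the equations satisfied by a solution.} Suppose that $v$ solves \eqref{veq} on $(0,\tau)$. We may decrease $\tau$ freely. By the a priori bound, the functions $z_j=h*y_j$ satisfy $|z_j|\le Ct^\alpha$, with $C$ independent of $\Lambda$ and of the solution. Since $F_0(y)=(z_1,z_2+\eta^2\Psi)$, \eqref{c0} shows that $|y|<3$ almost everywhere if $\tau$ is small. By \eqref{F0},
\begin{equation}
\label{three}
z_1=2\delta y_2,\qquad z_2=-\varepsilon\psi(y_1)-\eta^2\Psi,\qquad z_3=a_3y_3-\eta(|y_1|-2\vartheta).
\end{equation}
Along the solution, the first and third equations give
\begin{equation}
\label{Z}
Z_\pm=\frac{a_3}{2\eta}z_3\pm\frac{z_1}{2}=h*p_\pm,\qquad
p_\pm:=y_1^\pm-\vartheta+\frac{z_3}{2\eta}.
\end{equation}
We may thus regard $Z_\pm$ and $r$ as continuous functions of $t$ that vanish at $0$, and assume that $r\le1$.

Since $|y_2|\le r/\delta$, we have $|z_2(t)|\le Ct^\alpha\max_{[0,t]}r$. Since $|\theta|\le1$, we have $\psi(y_1)(y_1-\theta)\ge0$. The second equation in \eqref{three} then yields $\eta^2r|y_1-\theta|\le|z_2|$. Consequently,
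\begin{equation}
\label{track}
r\,|y_1-\theta|\le C_0t^\alpha\max_{[0,t]}r,\qquad \frac{|z_3|}{2\eta}\le C_0t^\alpha,
\end{equation}
with $C_0$ independent of $\Lambda$, of $\tau$ and of the solution. We choose $\Lambda=3C_0$, which completes the definition of $G$. We take $\tau$ so small that $\vartheta=\Lambda t^\alpha$ on $[0,\tau]$.

\emph{Step 4: the contradiction.} We claim that $r\equiv0$. Otherwise there are $n$ and a first time $t_1>0$ with $r(t_1)=2r_n$. At almost every $t<t_1$ with $r(t)\ge r_n$, \eqref{track} gives $|y_1-\theta|+|z_3|/(2\eta)\le\vartheta$. At such times,
\begin{equation}
\label{p}
\theta^\pm-2\vartheta\le p_\pm\le\theta^\pm,\qquad
\theta^\pm=(\sin\omega_nt)^\pm\min\Big\{1,\frac{2(Z_\pm)^-}{r}\Big\}.
\end{equation}
Fix one of the two signs and work on $[0,t_1]$. Where $Z_\pm>r_n$, \eqref{p} gives $p_\pm\le0$. Lemma~\ref{lem:max}(ii), with $\mathcal C=(-\infty,r_n]$, shows that $Z_\pm\le r_n$.

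Where $Z_\pm\le-r_n$, the minimum in \eqref{p} equals $1$. As $2\vartheta\le1/\pi$, we have there $p_\pm\ge d(t):=P_\pm(\omega_nt)$. By Lemma~\ref{lem:sig}(iii), the function $\tilde Z=h*(p_\pm-d)$ differs from $Z_\pm$ by at most $r_n/4$. Hence $p_\pm-d\ge0$ wherever $\tilde Z<-5r_n/4$. Lemma~\ref{lem:max}(ii), with $\mathcal C=[-5r_n/4,\infty)$, gives $\tilde Z\ge-5r_n/4$, and so $Z_\pm\ge-3r_n/2$.

It follows that $r(t_1)\le3r_n/2$, which is false. This proves the claim. By \eqref{Z} and Lemma~\ref{lem:max}(i), we now have $z_3=0$ and $p_\pm=0$. Therefore $y_1^+=y_1^-=\vartheta>0$ almost everywhere, which is impossible.
\end{proof}

% ---------------------------------------------

\section{Nonexistence under feedback control}
\label{sec:5}

We return to the source $g_f$. We first construct a planar system without solutions, and then impose it on two averages of the temperature by acting on the boundary.

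\subsection{Finite-dimensional systems}

We equip $\mathbb R^n$ with the Euclidean norm and understand $Dy$ as in \eqref{D}, with initial datum $y_0$.

\begin{theorem}
\label{thm:ode}
Consider $Dy=G(t,y)$, where $G:[0,T]\times\mathbb R^n\to\mathbb R^n$ is bounded, continuous and $L$-Lipschitz in $y$.
\begin{itemize}
\item[(i)] If $n=1$ or $L\le\kappa$, there is a solution in $L^\infty(0,T;\mathbb R^n)$ for every $y_0$.
\item[(ii)] If $n\ge2$ and $L>\kappa$, there is such a $G$, of class $C^\infty$ in $y$, uniformly H\"older continuous in $t$ and with $G(0,0)=0$, for which the problem with $y_0=0$ has no solution in $L^1(0,\tau;\mathbb R^n)$ for any $\tau\in(0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $n=1$, and choose $\omega$ with $\int_0^Te^{-\omega t}h\,dt\le\kappa/2$. The map
\[
y\mapsto(\kappa+L)^{-1}\big(G(\cdot,y)+Ly+ky_0+h*y\big)
\]
preserves order. For large $R$ it also preserves the complete lattice $\{|y(t)|\le Re^{\omega t}\}$. So it has a fixed point, which is a solution.

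Let $L\le\kappa$. The contraction principle gives uniformly bounded solutions $y_j$ for the right-hand sides $(1-1/j)G$. A subsequence converges weakly in $L^2(0,T)$ to some $y$. Convolution with $h$ is compact on this space, so $\kappa y_j-G(\cdot,y_j)\to ky_0+h*y$ strongly. The map $y\mapsto\kappa y-G(\cdot,y)$ is continuous and monotone on $L^2(0,T)$. By Minty's argument its graph is closed under this type of convergence, and so $y$ is a solution.

(ii) It suffices to treat $\mathbb R^2=\mathbb C$, since further components of $G$ can be set to zero. Let $0<\varepsilon<\kappa$ and $\vartheta=t/T$. For $|y|\ne\vartheta$, put
\[
s=\big||y|^2-\vartheta^2\big|,\qquad r=\varepsilon e^{-1/s^2},\qquad d=\vartheta\exp\big(ij_0\Sigma(t,r)\big).
\]
For $|y|\le2$, define
\[
F(t,y)=-r\,\frac{y-d}{|y-d|}\quad\text{if }|y|\ne\vartheta,\qquad F(t,y)=0\quad\text{if }|y|=\vartheta .
\]
For $|y|>1$ the first expression equals $\varepsilon ye^{\Theta}$, where
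\[
\Theta=i\pi-s^{-2}-\log|y-d|+\operatorname{Log}(1-d/y).
\]
We extend $F$ to $|y|\ge2$ by $F=\varepsilon y\exp(\chi(|y|-1)\Theta)$. Then $F=\varepsilon y$ for $|y|\ge3$, and $|F|$ has a positive lower bound on $|y|\ge2$.

For $|y|\le3$ we have $|y-d|\ge s/4$. By Lemma~\ref{lem:sig}(ii), $\Sigma$ has bounded derivatives of all orders with respect to $\log r$. Hence, on this disc, each derivative of $F$ with respect to $(y,\vartheta)$ is bounded by $C\varepsilon s^{-j}e^{-1/s^2}$, for some $j$ and $C$ independent of $\varepsilon$. So $F$ is smooth and $C\varepsilon$-Lipschitz in these variables. For $0<\gamma<\alpha$, changing $t$ to $t'$ in the first argument of $\Sigma$ changes $F$ by at most
\[
C\,\frac rs\,\big(r^{-1/\alpha}|t-t'|\big)^{\gamma}\le C_\gamma|t-t'|^\gamma .
\]
Thus $F$ is uniformly H\"older continuous in $t$.

Let $\mathcal P$ be a smooth, bounded, $1$-Lipschitz radial map that is the identity on $|y|\le3$ and satisfies $3\le|\mathcal P(y)|\le|y|$ elsewhere. Set
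\[
G(t,y)=\kappa\mathcal P(y)-F(t,\mathcal P(y)).
\]
For small $\varepsilon$ this map is $L$-Lipschitz. It has the stated regularity, and $G(0,0)=0$. For $|y|\ge3$ we have $|\kappa y-G|\ge\varepsilon|y|$.

Suppose that $y$ is a solution on $(0,\tau)$. It is bounded by Gronwall's inequality, so $z=h*y$ is continuous and $z(0)=0$. The equation says that $z=\kappa y-G(t,y)$. After decreasing $\tau$, we therefore have $|y|<2$, $z=F(t,y)$ and $|z|=r$ almost everywhere, with $r=0$ when $|y|=\vartheta$.

If $z\not\equiv0$, there are an integer $q$ and a first time $t_1$ with $|z(t_1)|=2r_q$. Let $d_q(t)=\vartheta(t)P_0(\omega_qt)$ and $\tilde z=h*(y-d_q)$, so that $|z-\tilde z|\le r_q/4$. Consider $t<t_1$ with $|\tilde z|>5r_q/4$. Then $r_q<|z|\le2r_q$, so $d=d_q$ and $y-d_q$ is a negative multiple of $z$. Since $z\cdot\tilde z>0$, we obtain $(y-d_q)\cdot\tilde z\le0$ for almost every such $t$. Lemma~\ref{lem:max}(ii), applied to the ball of radius $5r_q/4$, gives $|z(t_1)|\le3r_q/2$, a contradiction.

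Hence $z\equiv0$, and $y=0$ by Lemma~\ref{lem:max}(i). This is impossible, because $F(t,0)\ne0$ for $t>0$.
\end{proof}

\subsection{The closed-loop thermistor}

Fix a constant $\beta_0\in(m,M)$ and a partition of $\partial\Omega$ into two sets $\Gamma_1,\Gamma_2$ of positive surface measure. When $N=1$, these are the two endpoints. Let $u_0$ be any steady state,
\begin{equation}
\label{steady}
-\triangle u_0=g_f(u_0),\qquad\frac{\partial u_0}{\partial\nu}=-\beta_0u_0 .
\end{equation}
Under (H1)--(H2), one exists by Schauder's theorem. A feedback law $\mathcal B:[0,T]\times H^1(\Omega)\to\mathbb R^2$ prescribes
\begin{equation}
\label{law}
\beta(x,t)=\beta_0+\mathcal B_j(t,u(t))\quad\text{for }x\in\Gamma_j,\ j=1,2 .
\end{equation}
The data are compatible if $\mathcal B(0,u_0)=0$. We assume below that $\ell<a_1(m)$, so that every open-loop control has exactly one state. By \eqref{ell}, this holds for small $\lambda$, and for every $\lambda$ if $f$ is constant. For fixed $f$ and $\lambda$, it also holds when $\alpha$ is close to $1$, under the usual normalization $B(\alpha)\to1$.

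\begin{theorem}
\label{thm:fb}
Assume {\rm(H1)--(H2)}, $\ell<a_1(m)$ and \eqref{steady}. For every $\varepsilon$ with $0<\varepsilon<\min\{\beta_0-m,M-\beta_0\}$, there is a feedback law such that
\begin{itemize}
\item[(i)] $|\mathcal B|\le\varepsilon$ and $\mathcal B(0,u_0)=0$;
\item[(ii)] $\mathcal B$ is uniformly H\"older continuous in $t$, and globally Lipschitz in $u$ for the norm $\|u\|+\|u\|_{L^2(\partial\Omega)}$;
\item[(iii)] problem \eqref{therm}, \eqref{law} has no weak solution on $(0,\tau)$ for any $\tau\in(0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: linearization.} By elliptic regularity and the maximum principle, $u_0\in H^2(\Omega)\cap C^1(\overline\Omega)$ and $u_0>0$ on $\overline\Omega$. Since $\triangle u_0<0$ almost everywhere, $\nabla u_0\ne0$ almost everywhere. By the coarea formula, preimages of null sets under $u_0$ are null. Hence $f$ is differentiable at $u_0(x)$ for almost every $x$.

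By dominated convergence, $g_f$ has a G\^ateaux derivative $g'$ at $u_0$ in $L^2(\Omega)$, of norm at most $\ell$. As $g_f$ is Lipschitz, the difference quotients converge uniformly on compact sets of directions. The embedding $H^1\subset L^2$ is compact, so
\begin{equation}
\label{frechet}
\|g_f(u_0+v)-g_f(u_0)-g'v\|=o(\|v\|_{H^1}).
\end{equation}
Because $\ell<a_1(m)$, there is $c>0$ with
\begin{equation}
\label{coerc}
\mathcal E_b(v,v)-\ell\|v\|^2\ge c\|v\|_{H^1}^2\quad\text{whenever }b\ge m .
\end{equation}
The Lax--Milgram lemma thus provides $\xi_1,\xi_2\in H^1(\Omega)$ such that
\begin{equation}
\label{xi}
\mathcal E_{\beta_0}(\xi_j,\phi)-(g'\xi_j,\phi)=\int_{\Gamma_j}u_0\phi\,ds\quad\text{for all }\phi\in H^1(\Omega).
\end{equation}
The two functionals on the right are linearly independent, and hence so are $\xi_1,\xi_2$. These functionals vanish on $C_c^\infty(\Omega)$. Therefore they and the two functionals $(\xi_j,\cdot)$ form a linearly independent family on $H^1(\Omega)$, and also on its dense subspace $\operatorname{Dom}(A_{\beta_0})$. So there are $\phi_1,\phi_2\in\operatorname{Dom}(A_{\beta_0})$ with
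\begin{equation}
\label{bi}
\int_{\Gamma_j}u_0\phi_i\,ds=\kappa(\xi_j,\phi_i)=\delta_{ij}.
\end{equation}

\emph{Step 2: the feedback law.} For $u=u_0+v$ and $i,j\in\{1,2\}$, define the eight measurements
\[
y_i=(v,\phi_i),\qquad X_i=\big(g_f(u)-g_f(u_0),\phi_i\big)+(v,\triangle\phi_i),\qquad
\mathsf M_{ij}=\int_{\Gamma_j}u\phi_i\,ds .
\]
Let $G$ be a planar map from Theorem~\ref{thm:ode}(ii), and put $G_\delta(t,y)=\delta G(t,y/\delta)$ for $0<\delta<1$. By scaling, the equation $Dy=G_\delta(t,y)$ with $y_0=0$ has no solution either. Set
\[
\mathcal B(t,u)=\chi\big(4|\mathsf M-\mathsf I|\big)\,\mathsf M^{-1}\Big[\chi\big(|X|/\delta\big)X-G_\delta(t,y)\Big],
\]
where matrices carry the Frobenius norm, and $\mathcal B=0$ when $|\mathsf M-\mathsf I|\ge1/2$. Then (ii) holds, $\mathcal B(0,u_0)=0$, and $|\mathcal B|\le C\delta$. This gives (i) for small $\delta$.

\emph{Step 3: the cutoffs are inactive.} Suppose that $u=u_0+v$ is a weak solution on $(0,\tau)$, and write $b_j=\mathcal B_j(t,u(t))$ and $\mathbf b=(b_1,b_2)$. Since $v$ is bounded, we may decrease $\tau$ so that $\|h*v\|\le\delta^2$. Subtracting \eqref{steady} from \eqref{weak} gives
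\begin{equation}
\label{diff}
\mathcal E_{\beta_0}(v,\phi)+\sum_jb_j\int_{\Gamma_j}(u_0+v)\phi\,ds=\big(g_f(u)-g_f(u_0)+h*v,\phi\big).
\end{equation}
The choices $\phi=\phi_1,\phi_2$ yield
\begin{equation}
\label{yeq}
\kappa y-h*y=X-\mathsf M\mathbf b .
\end{equation}
The choice $\phi=v$, with \eqref{coerc} for the coefficient $\beta(t)$, yields $\|v\|_{H^1}\le C\delta$. By \eqref{bi}, it follows that $|\mathsf M-\mathsf I|\le C\delta$.

By \eqref{xi} and \eqref{diff}, the function $\tilde v=v+b_1\xi_1+b_2\xi_2$ satisfies
\[
\mathcal E_{\beta_0}(\tilde v,\phi)-(g'\tilde v,\phi)
=\big(g_f(u)-g_f(u_0)-g'v+h*v,\phi\big)-\sum_jb_j\int_{\Gamma_j}v\phi\,ds .
\]
From \eqref{frechet} and \eqref{coerc} we get $\|\tilde v\|_{H^1}=o(\delta)$ as $\delta\to0$, uniformly in $t$ and in the solution. Then \eqref{bi} gives $\kappa y+\mathbf b=o(\delta)$, and \eqref{yeq} gives
\[
X=(\kappa y+\mathbf b)+(\mathsf M-\mathsf I)\mathbf b-h*y=o(\delta).
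\]
We can thus fix $\delta$, independently of the solution, so that $|X|\le\delta$ and $|\mathsf M-\mathsf I|\le1/4$ almost everywhere on $(0,\tau)$. Both cutoffs then equal $1$, so $\mathsf M\mathbf b=X-G_\delta(t,y)$. Equation \eqref{yeq} becomes $Dy=G_\delta(t,y)$, contradicting Theorem~\ref{thm:ode}(ii).
\end{proof}

\begin{remark}
With $\partial_t$ in place of the ABC derivative, the problems of Theorems~\ref{thm:non} and~\ref{thm:fb} have solutions, by the standard argument. Freezing $u$ in the source and in the feedback gives linear problems whose solutions are bounded in $L^2(0,T;H^1)\cap H^1(0,T;(H^1)')$. The Aubin--Lions lemma and Schauder's theorem then apply in $L^2(0,T;H^{3/4})$. A bound on the time derivative is also invoked in \cite[Section~3]{ST19}, but the operator \eqref{D} does not supply one.
\end{remark}

% ---------------------------------------------

\section{Conclusion}

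For every order $\alpha\in(0,1)$ and every time-independent admissible Robin coefficient, $\sqrt{(a_1^2+a_2^2)/2}$ is the supremum of the Lipschitz constants for which all bounded sources admit weak solutions. Below it, existence also holds for coefficients that are continuous in time. For the thermistor started at a steady state, unique solvability under all open-loop controls does not imply solvability under small Lipschitz feedback laws.

We have not settled the endpoint $L=L_*$, nor whether Theorem~\ref{thm:ex} holds for controls that are only measurable in time. Our examples are H\"older continuous in time, and we do not know whether they can be made smooth. Finally, our results do not decide whether the open-loop problem \eqref{therm}, under (H1)--(H2) alone, has a weak solution when $\ell\ge L_*$. By Theorem~\ref{thm:non}, a proof covering all voltages would have to use more about the Joule term than its positivity, boundedness and Lipschitz continuity.

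% ---------------------------------------------

\begin{thebibliography}{99}

\bibitem{AlRefai} M. Al-Refai, Comparison principles for differential equations involving Caputo fractional derivative with Mittag-Leffler non-singular kernel, Electron. J. Differential Equations 2018, No.~36, 1--10.

\bibitem{AB} A. Atangana and D. Baleanu, New fractional derivatives with nonlocal and non-singular kernel: theory and application to heat transfer model, Thermal Science 20 (2016), 763--769.

\bibitem{BG} R. Bielawski and L. G\'orniewicz, A fixed point index approach to some differential equations, in: Topological Fixed Point Theory and Applications, Lecture Notes in Math. 1411, Springer, 1989, 9--14.

\bibitem{Coron} J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, Math. Control Signals Systems 5 (1992), 295--312.

\bibitem{DGGS} K. Diethelm, R. Garrappa, A. Giusti and M. Stynes, Why fractional derivatives with nonsingular kernels should not be used, Fract. Calc. Appl. Anal. 23 (2020), 610--634.

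\bibitem{DMA} J.-D. Djida, G. Mophou and I. Area, Optimal control of diffusion equation with fractional time derivative with nonlocal and nonsingular Mittag-Leffler kernel, J. Optim. Theory Appl. 182 (2019), 540--557.

\bibitem{Feckan} M. Fe\v{c}kan, Existence results for implicit differential equations, Math. Slovaca 48 (1998), 35--42.

\bibitem{Grip} G. Gripenberg, Volterra integro-differential equations with accretive nonlinearity, J. Differential Equations 60 (1985), 57--79.

\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, Volterra Integral and Functional Equations, Cambridge University Press, 1990.

\bibitem{JAH} F. Jarad, T. Abdeljawad and Z. Hammouch, On a class of ordinary differential equations in the frame of Atangana--Baleanu fractional derivative, Chaos Solitons Fractals 117 (2018), 16--20.

\bibitem{Lacey} A. A. Lacey, Thermal runaway in a non-local problem modelling Ohmic heating. Part~I, European J. Appl. Math. 6 (1995), 127--144.

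\bibitem{Mal} A. N. Malyshev, A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues, Numer. Math. 83 (1999), 443--454.

\bibitem{Mik} M. Miklav\v{c}i\v{c}, A sharp condition for existence of an inertial manifold, J. Dynam. Differential Equations 3 (1991), 437--456.

\bibitem{Schneider} W. R. Schneider, Completely monotone generalized Mittag-Leffler functions, Exposition. Math. 14 (1996), 3--16.

\bibitem{ST12} M. R. Sidi Ammi and D. F. M. Torres, Optimal control of nonlocal thermistor equations, Internat. J. Control 85 (2012); arXiv:1206.2873.

\bibitem{ST19} M. R. Sidi Ammi and D. F. M. Torres, Optimal control of a nonlocal thermistor problem with ABC fractional time derivatives, Comput. Math. Appl. 78 (2019); arXiv:1903.07961.

\bibitem{Tarski} A. Tarski, A lattice-theoretical fixpoint theorem and its applications, Pacific J. Math. 5 (1955), 285--309.

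\end{thebibliography}

\end{document}
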